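\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Qn}{Q^{(n)}}
\newcommand{\Mn}{M^{(n)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Fluid Limit for Bitcoin Confirmation Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The delay of a Bitcoin transaction can be modelled by a batch-service queue with Poisson arrivals, bounded random transaction weights and Poisson block times. G\"undlach, Stoepker, Kapodistria and Resing showed that, under a subcritical load, this delay converges in distribution to the time to ruin of a Cram\'er-Lundberg model when the arrival rate, the block size and the initial backlog grow in proportion. Their proof uses renewal theory and two functional limit theorems. We give a short proof from the weak law of large numbers, by comparing the signs of the two models at the block times. It yields a stronger conclusion: the two delays are equal with probability tending to one, so their laws converge in total variation. Combined with Wald's martingale, the same pathwise bound also gives the heavy-traffic limit of the delay, with a corrected normalisation.
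\end{abstract}

\tableofcontents

\section{Introduction}
A Bitcoin payment is not complete when it is sent. It first waits in the \textit{mempool} until a miner puts it in a block, and this wait is called its \textit{confirmation time}. Blocks have limited room and miners prefer transactions that pay more per byte. A user who wants to choose a sensible fee thus needs to know how long it takes to clear all better-paying transactions.

Two models for this backlog are in use.
\begin{itemize}
\item In the \textit{batch-service queue} (BSQ), transactions arrive one by one with random weights. A block takes whole transactions until the next one no longer fits.
\item In the \textit{Cram\'er-Lundberg} (CL) model, weight flows in at a constant rate and every block removes the same amount.
\end{itemize}
The first is closer to the protocol, while the second gives explicit formulas. The main theorem of \citet[Theorem 3.1]{GSKR} connects them. For a subcritical BSQ with bounded weights, in which the arrival rate, the block size and the initial backlog are scaled up together, the confirmation time converges in distribution to that of the CL model. This holds whether the backlog is measured by weight or by number of transactions. Our contribution has two parts.

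\begin{description}
\item[A short proof of the fluid limit.]
We prove this theorem from a deterministic bound on the unused space in a block and the weak law of large numbers. The proof gives convergence in total variation, and it needs only one of the two original initial conditions. See Theorem \ref{thm:fluid}.

\item[The diffusion limit from the same bound.]
In heavy traffic, the bound places the BSQ between two L\'evy processes whose rescaled passage times have the same limit. This proves the companion result of \citet[Theorem 3.2]{GSKR}, after a correction of its normalisation. See Theorem \ref{thm:diffusion} and Remark \ref{rem:normalisation}.
\end{description}

\noindent\textit{Organisation of this section.}
Section \ref{sec:literature} reviews earlier work, Section \ref{sec:comparison} compares the two proofs, and Section \ref{sec:overview} outlines the remaining sections.

\subsection{Relation to the established literature}
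\label{sec:literature}
\citet{Kasahara} modelled the mempool by a BSQ with priorities and computed mean confirmation times. \citet{Malakhov} gave a transient analysis that accounts for the initial backlog. More recently, \citet{Seo} studied the steady state with general block times and transactions of equal size.

The CL description is due to \citet{Koops}, who also approximated it by a Brownian motion (BM). This approximation was developed further by \citet{GGKR}; in risk theory it goes back to \citet{Iglehart}. \citet{GSKR} then derived both the CL model and the BM as limits of the BSQ with random weights. The model and the two limit laws below are theirs, and we know of no other proof of their theorems.

\subsection{Comparison with the original proof}
\label{sec:comparison}
The original proof first establishes convergence of entire sample paths. It obtains the finite-dimensional distributions from generating functions, controls the unused space through the age of a delayed renewal process, and verifies tightness in the Skorohod space. A further argument treats the number of transactions per block. The continuous mapping theorem then gives the limit of the confirmation times. Three observations make these steps unnecessary.
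\begin{enumerate}
\item A transaction can only be confirmed at a block time, and the block times are not affected by the scaling. So only the signs of the backlog at finitely many block times matter, and these can be treated one at a time.
\item The space left in a block is smaller than the transaction that did not fit. This takes the place of the renewal theory.
\item The weight and the count always have the same sign, so the count needs no limit theorem of its own.
\end{enumerate}

Each observation has precedents. \citet{Koops} and \citet[Appendix A]{GSKR} sample the CL model at block times in order to compute with it. \citet{Frolkova} use an embedded chain as the first step towards a random fluid limit for a different Bitcoin queue, and \citet{Daw} prove almost sure scaling limits for queues with batch arrivals. The second observation is the usual estimate for the Next Fit rule in bin packing, see \citet{Johnson}. That the weight and the count of the queue vanish together is recorded in \citet[Equation (3.1)]{GSKR}, although the two are analysed separately there. For the diffusion limit we use the classical method of \citet{Wald}, in the martingale form familiar from risk theory \citep{Gerber}. What we add is that these elementary facts suffice.

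\subsection{Paper overview}
\label{sec:overview}
Section \ref{sec:CL} fixes notation for the CL model. Section \ref{sec:BSQ} defines the BSQ and states the two limit theorems, which are proved in Section \ref{sec:proofs}. Section \ref{sec:conclusion} concludes. Appendix \ref{app:paths}, which is not used in the proofs, recovers the fluid limit of the sample paths.

\section{The Cram\'er-Lundberg (CL) model}
\label{sec:CL}
Blocks are found at the jump times $\tau_1<\tau_2<\cdots$ of a Poisson process $D_\lambda$ with rate $\lambda>0$. The CL model with initial level $y\geq0$ and slope $c>0$ is
\begin{equation}
\label{eq:Y}
Y(t)=y+ct-D_\lambda(t).
\end{equation}
The \textit{confirmation time} of a process $Z$ is the first block time at which it is not positive:
\begin{equation}
\label{eq:T}
T_Z=\inf\{\tau_k: k\geq1,\ Z(\tau_k)\leq0\},\qquad \inf\emptyset=\infty.
\end{equation}
It does not change when $Z$ is multiplied by a positive constant. We write $T_{y,c,\lambda}=T_Y$ for the time to ruin of the CL model.

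\begin{remark}[Conventions for the confirmation time]
We only apply Equation \eqref{eq:T} to processes that are non-decreasing between block times. Hence $T_Z=\inf\{t>0:Z(t)\leq0\}$ whenever $Z(0)>0$, and for $Y$ also when $y=0$. For an initially empty queue, Equation \eqref{eq:T} makes the transaction wait for a block. If one prefers the definition $\inf\{t>0:Z(t)<0\}$, all results and proofs below remain valid.
\end{remark}

\section{Limiting results for the batch-service queue (BSQ)}
\label{sec:BSQ}
Fix $K,\nu>0$ and a random weight $X$ with $0<X\leq K$ almost surely. This bound is all that we use of the standing assumption $X\ll K$ of \citet{GSKR}.

The $n$-th system starts with $m(n)$ transactions. Their weights $X_1,\ldots,X_{m(n)}\in(0,K]$ may have any joint law, which may depend on $n$. New transactions arrive according to a Poisson process $A_{\nu n}$ with rate $\nu n$, and their weights $X_{m(n)+1},X_{m(n)+2},\ldots$ are i.i.d.\ copies of $X$. At each time $\tau_j$, a block of size $nK$ is filled in order of arrival. The initial queue, the later weights, $A_{\nu n}$ and $D_\lambda$ are independent.

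To describe the blocks, put $S_\ell=X_1+\cdots+X_\ell$, with $S_0=0$, and define
\begin{equation}
\label{eq:V}
V_0=0,\qquad V_j=\max\{\ell: S_\ell-S_{V_{j-1}}\leq nK\},\quad j\geq1.
\end{equation}
Block $j$ holds $B_j=V_j-V_{j-1}$ transactions and has unused space $U_j=nK-(S_{V_j}-S_{V_{j-1}})$. (A strict inequality in Equation \eqref{eq:V} would change nothing below.) The \textit{cumulative weight process} and the \textit{transaction count process} are
\begin{equation}
\label{eq:QM}
\Qn(t)=S_{m(n)+A_{\nu n}(t)}-\sum_{j=1}^{D_\lambda(t)}(nK-U_j),
\qquad
\Mn(t)=m(n)+A_{\nu n}(t)-\sum_{j=1}^{D_\lambda(t)}B_j.
\end{equation}
As in \citet{GSKR}, blocks are cut from the whole sequence of weights, so these processes can become negative. They equal the weight and the length of the actual queue until the first block that clears it, and at that block they are non-positive.

\begin{theorem}[Fluid limit of the confirmation time]
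\label{thm:fluid}
Consider the BSQ above. Assume that $c=\nu\expec[X]/K<\lambda$ and that $\Qn(0)/n\to Ky$ in probability for some $y\geq0$. Let $Y$ be the CL model in Equation \eqref{eq:Y}, driven by the same process $D_\lambda$. Then
\begin{equation}
\label{eq:equal}
\lim_{n\to\infty}\prob\big(T_{\Qn}=T_{\Mn}=T_Y\big)=1.
\end{equation}
In particular,
\begin{equation}
\label{eq:main}
T_{\frac{\Qn}{Kn}}\longrightarrow T_{y,\nu\expec[X]/K,\lambda}
\qquad\text{and}\qquad
T_{\frac{\expec[X]\Mn}{Kn}}\longrightarrow T_{y,\nu\expec[X]/K,\lambda}
\end{equation}
in total variation, and hence in distribution.
\end{theorem}

In words, the two models confirm the transaction in the very same block with high probability. Theorem 3.1 of \citet{GSKR} is the convergence in distribution in Equation \eqref{eq:main}, under the additional assumption that $\Mn(0)/n\to Ky/\expec[X]$.

In the second result the load approaches the capacity as $n$ grows.

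\begin{theorem}[Diffusion limit of the confirmation time]
\label{thm:diffusion}
Consider the BSQ above with $\nu=\nu_n$, and put $c_n=\nu_n\expec[X]/K$ and $\sigma=\sqrt\lambda$. Assume that, for some $y>0$,
\begin{equation}
\label{eq:heavy}
\sqrt n\,(\lambda-c_n)\to\sigma
\qquad\text{and}\qquad
\frac{\Qn(0)}{n\sqrt n}\to\sigma Ky\quad\text{in probability}.
\end{equation}
Let $T^*_{y,-1}$ be the first time that a BM with starting point $y$, drift $-1$ and unit variance hits $0$. Then
\begin{equation}
\frac{T_{\Qn}}{n}=\frac{T_{\Mn}}{n}\xrightarrow{d}T^*_{y,-1}.
\end{equation}
\end{theorem}

The division by $n$ corresponds to running the processes in Equation \eqref{eq:QM} on the time scale $nt$.

\begin{remark}[The heavy-traffic normalisation]
\label{rem:normalisation}
Theorem 3.2 of \citet{GSKR} is printed with $\sigma=\sqrt{t\lambda}$ and $n=\sigma^2K^2/(\lambda K-\nu\expec[X])$. To leading order, its rescaled process $\Qn(nt)/(K\sigma n\sqrt n)$ has variance $\lambda t/\sigma^2$ and drift $-\sqrt n(\lambda K-\nu\expec[X])/(K\sigma)$. The stated limit therefore calls for $\sigma=\sqrt\lambda$ and $n=\sigma^2K^2/(\lambda K-\nu\expec[X])^2$. It is this corrected version that Equation \eqref{eq:heavy} covers.
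\end{remark}

\section{Fluid and diffusion limits for the BSQ}
\label{sec:proofs}
In Section \ref{sec:proof overview} we state one lemma for each theorem and derive the theorems. The lemmas are proved in Sections \ref{sec:packing} and \ref{sec:wald}.

\subsection{Proof overview}
\label{sec:proof overview}
Measured in blocks, the initial weight and the weight that has arrived by time $t$ are
\begin{equation}
y_n=\frac{\Qn(0)}{nK}
\qquad\text{and}\qquad
W_n(t)=\frac1{nK}\sum_{i=1}^{A_{\nu n}(t)}X_{m(n)+i}.
\end{equation}

\paragraph{Fluid limit.}
The following pathwise statement is all we need to know about how blocks are filled.

\begin{lemma}[Filling the blocks]
\label{lem:packing}
For all $n\geq1$ and $t\geq0$:
\begin{itemize}
\item[(a)] $\Qn(t)$ and $\Mn(t)$ have the same sign (positive, zero or negative), so that $T_{\Qn}=T_{\Mn}$;
\item[(b)] $\displaystyle 0\leq\frac{\Qn(t)}{nK}-\big(y_n+W_n(t)-D_\lambda(t)\big)\leq\frac{D_\lambda(t)}{n}$.
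\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fluid}]
Fix $k\geq1$. Given $\tau_k$, the compound Poisson variable $W_n(\tau_k)$ has mean $c\tau_k$ and variance $\nu\tau_k\expec[X^2]/(nK^2)\leq c\tau_k/n$. Thus $\expec[(W_n(\tau_k)-c\tau_k)^2]\leq ck/(\lambda n)\to0$, and Lemma \ref{lem:packing}(b) gives
\begin{equation}
\Delta_{n,k}:=\Big|\frac{\Qn(\tau_k)}{nK}-Y(\tau_k)\Big|
\leq|y_n-y|+|W_n(\tau_k)-c\tau_k|+\frac kn\longrightarrow0
\quad\text{in probability}.
\end{equation}
Let $p_{n,k}$ be the probability that $\Qn(\tau_k)$ and $Y(\tau_k)$ have different signs. For every $\varepsilon>0$,
\begin{equation}
p_{n,k}\leq\prob(\Delta_{n,k}>\varepsilon)+\prob(|Y(\tau_k)|\leq\varepsilon).
\end{equation}
Since $Y(\tau_k)=y+c\tau_k-k$ has a density, letting $n\to\infty$ and then $\varepsilon\to0$ shows that $p_{n,k}\to0$.

If $Y(\tau_\ell)<0$ and the signs agree at $\tau_1,\ldots,\tau_\ell$, then $T_{\Qn}=T_Y$. Hence, for every $\ell\geq1$,
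\begin{equation}
\prob\big(T_{\Qn}\neq T_Y\big)\leq\sum_{k=1}^{\ell}p_{n,k}+\prob\big(Y(\tau_\ell)\geq0\big).
\end{equation}
The sum vanishes as $n\to\infty$. The last term then vanishes as $\ell\to\infty$, because $Y(\tau_\ell)/\ell\to c/\lambda-1<0$ by the law of large numbers. With Lemma \ref{lem:packing}(a), this proves Equation \eqref{eq:equal}. Equation \eqref{eq:main} follows, as $|\prob(T_{\Qn}\in E)-\prob(T_Y\in E)|\leq\prob(T_{\Qn}\neq T_Y)$ for every Borel set $E$.
\end{proof}

\paragraph{Diffusion limit.}
Now the number of blocks until confirmation grows with $n$. For $b\in[0,1]$, define the L\'evy process
\begin{equation}
L_{n,b}(t)=y_n+W_n(t)-bD_\lambda(t),
\end{equation}
started at $y_n$. Lemma \ref{lem:packing}(b) says that $L_{n,1}\leq\Qn/(nK)\leq L_{n,1-1/n}$, and therefore
\begin{equation}
\label{eq:sandwich}
T_{L_{n,1}}\leq T_{\Qn}\leq T_{L_{n,1-1/n}}.
\end{equation}
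We estimate the two outer times as follows, with the convention $\e^{-\infty}=0$.

\begin{lemma}[Wald's bounds]
\label{lem:wald}
Let $b\in[0,1]$ and $\theta>0$, and suppose that
\begin{equation}
\label{eq:kappa}
\kappa:=\nu n\big(\expec[\e^{-\theta X/(nK)}]-1\big)+\lambda\big(\e^{\theta b}-1\big)
\end{equation}
is positive. Then $T=T_{L_{n,b}}$ satisfies
\begin{equation}
\e^{-\theta}\,\expec[\e^{-\theta y_n}]\leq\expec[\e^{-\kappa T}]\leq\expec[\e^{-\theta y_n}].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:diffusion}]
For large $n$, the drift $c_n-\lambda+\lambda/n$ of $L_{n,1-1/n}$ is negative, so the times in Equation \eqref{eq:sandwich} are almost surely finite. Fix $s>0$ and put $u=\sqrt{1+2s}-1$, so that $u+u^2/2=s$. Take either $b_n=1$ or $b_n=1-1/n$, and write $T_n=T_{L_{n,b_n}}$. Let $\kappa_n$ be given by Equation \eqref{eq:kappa} with $b=b_n$ and $\theta=\theta_n=u/(\sigma\sqrt n)$. Since $X\leq K$ and $\nu_n$ is bounded, Taylor's formula and Equation \eqref{eq:heavy} give
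\begin{equation}
n\kappa_n=n\Big((\lambda-c_n)\theta_n+\frac{\lambda\theta_n^2}{2}+O(n^{-3/2})\Big)\longrightarrow u+\frac{u^2}{2}=s.
\end{equation}
In particular, $\kappa_n>0$ for large $n$. As $\theta_n\to0$ and $\theta_ny_n\to uy$ in probability, Lemma \ref{lem:wald} and bounded convergence yield $\expec[\e^{-\kappa_nT_n}]\to\e^{-uy}$. Moreover, $\e^{-n\kappa_nx}\to\e^{-sx}$ uniformly in $x\geq0$, so $\expec[\e^{-sT_n/n}]\to\e^{-uy}$ as well. This holds for both choices of $b_n$, and by Equation \eqref{eq:sandwich},
\begin{equation}
\expec\big[\exp(-sT_{\Qn}/n)\big]\longrightarrow\exp\big(-y(\sqrt{1+2s}-1)\big).
\end{equation}
The right-hand side is the Laplace transform of the inverse Gaussian time $T^*_{y,-1}$. Pointwise convergence of Laplace transforms to that of a probability law implies convergence in distribution \citep[Section XIII.1]{Feller}. Finally, $T_{\Mn}=T_{\Qn}$ by Lemma \ref{lem:packing}(a).
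\end{proof}

\subsection{Proof of Lemma \ref{lem:packing} -- Filling the blocks}
\label{sec:packing}
\begin{proof}[Proof of Lemma \ref{lem:packing}]
Put $a=m(n)+A_{\nu n}(t)$ and $v=V_{D_\lambda(t)}$. The sums in Equation \eqref{eq:QM} telescope to
\begin{equation}
\label{eq:telescope}
\Qn(t)=S_a-S_v,\qquad \Mn(t)=a-v.
\end{equation}
As $S_\ell$ is strictly increasing in $\ell$, part (a) follows. The difference in part (b) equals $(nK)^{-1}\sum_{j\leq D_\lambda(t)}U_j$, and the maximality of $V_j$ gives $0\leq U_j\leq X_{V_j+1}\leq K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:wald} -- Wald's bounds}
\label{sec:wald}
\begin{proof}[Proof of Lemma \ref{lem:wald}]
Write $L=L_{n,b}$. Its increments are stationary, independent, and independent of $y_n$, and $\expec[\e^{-\theta(L(t)-y_n)}]=\e^{\kappa t}$. Hence $G(t)=\e^{-\theta L(t)-\kappa t}$ is a martingale. We have $L(t)\geq0$ for $t<T$. Since the downward jumps have size $b\leq1$, we also have $-1\leq L(T)\leq0$ on $\{T<\infty\}$. Thus $G(t\wedge T)\leq\e^\theta$, and $G(t)\to0$ on $\{T=\infty\}$. Optional stopping at $t\wedge T$ and bounded convergence give
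\begin{equation}
\expec[\e^{-\theta y_n}]=\expec\big[\e^{-\theta L(T)}\e^{-\kappa T};\,T<\infty\big].
\end{equation}
The claim follows from $1\leq\e^{-\theta L(T)}\leq\e^\theta$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The confirmation time depends on the mempool only through its signs at the block times. In the subcritical fluid scaling, each of these signs agrees with that of the CL model with high probability, by the law of large numbers. This proves the limit theorem of \citet{GSKR}, in total variation, without a topology on sample paths. The dependence between the arrivals and the contents of the blocks enters only through the bound $0\leq U_j\leq K$. That bound is also accurate enough in heavy traffic, where one martingale identifies the limit.

\appendix
\section{Fluid limit of the sample paths}
\label{app:paths}
The original proof also shows that the sample paths converge. This follows from Lemma \ref{lem:packing} too, and in the uniform norm.

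\begin{proposition}[Uniform convergence on bounded intervals]
\label{prop:paths}
Under the assumptions of Theorem \ref{thm:fluid}, for every $h>0$,
\begin{equation}
\sup_{t\leq h}\Big|\frac{\Qn(t)}{nK}-Y(t)\Big|\longrightarrow0\quad\text{in probability}.
\end{equation}
If all weights, including the initial ones, are i.i.d.\ copies of $X$, the same holds for $\expec[X]\Mn/(nK)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:packing}(b), the supremum is at most $|y_n-y|+\sup_{t\leq h}|W_n(t)-ct|+D_\lambda(h)/n$. Doob's inequality for the martingale $W_n(t)-ct$ shows that the middle term exceeds $\varepsilon$ with probability at most $ch/(n\varepsilon^2)$. This proves the first claim.

For the second, fix $\varepsilon>0$. By the strong law of large numbers, $C_\varepsilon=\sup_{\ell\geq0}\big(|S_\ell-\ell\expec[X]|-\varepsilon S_\ell\big)$ is almost surely finite, and its law does not depend on $n$. In Equation \eqref{eq:telescope} we have $S_a=nK(y_n+W_n(t))$ and $S_v\leq nKD_\lambda(t)$, so
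\begin{equation}
\sup_{t\leq h}\frac{|\Qn(t)-\expec[X]\Mn(t)|}{nK}\leq\varepsilon\big(y_n+W_n(h)+D_\lambda(h)\big)+\frac{2C_\varepsilon}{nK}.
\end{equation}
The right-hand side tends to $\varepsilon(y+ch+D_\lambda(h))$ in probability. Now let $\varepsilon\to0$.
\end{proof}

\begin{remark}[The role of the initial weights]
The path limit of the count needs some assumption on the individual initial weights. Take $K=6$ and $\expec[X]=3$, and start with $n$ transactions of weight $6$ followed by $3n$ of weight $2$. Then $\Qn/(nK)$ and $\expec[X]\Mn/(nK)$ both start at $y=2$. The first block lowers the latter by $1/2$ instead of $1$, so it does not converge to $Y$. Theorem \ref{thm:fluid} still gives the limit of its confirmation time.
\end{remark}

\end{document}
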